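# Regret on Highly Symmetric Polytopes: Beyond the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson and Leith bound the regret of the Subgradient algorithm on a polytope when each cost function varies by at most 1 over the domain. In all their examples the bound grows with the dimension $d$, and all their examples are vertex-transitive. We show that this symmetry forces such growth for every algorithm. For large $d$ and $N\ge d$ turns, the worst-case regret on every vertex-transitive polytope is $\Omega((\log d)^{1/4}\sqrt N)$. It is $\Omega(\sqrt{N\log\log d})$ on every centrally symmetric facet-transitive polytope, and on every polytope with at most $\exp((\log d)^{1/8})$ orbits of vertices. We construct polytopes showing that the last two bounds are sharp. For $N\ge d$ we also prove that the least regret among polytopes with at most $V$ vertices has order $\sqrt{N\log(2+d/\log V)}$. The lower bounds for symmetric polytopes use the classification of finite simple groups.

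**Keywords:** online linear optimisation, minimax regret, lower bounds, orbit polytopes, Lorentz norms

## 1. Introduction

A cost vector $b$ satisfies the *intrinsic bound* on a polytope $\mathcal P$ if $|b\cdot(x-y)|\le 1$ for all $x,y\in\mathcal P$. Anderson and Leith (2020, Theorem 26) show that against such vectors Subgradient has antagonistic regret at most $3(D/W)\sqrt N$, where $D$ is the diameter and $W$ the width. They evaluate this for the simplex, cube, Birkhoff polytope, permutahedron and signed permutahedron. Each time the coefficient grows with the dimension.

In this paper we ask how far the coefficient can be lowered if we may change both the algorithm and the polytope. Without restrictions it can be made constant, by approximating a ball. The five examples, however, have a property in common: their symmetries move any vertex to any other. We prove that no algorithm has a dimension-independent coefficient on any family of polytopes with this property. The same holds under much weaker symmetry, and there we find the exact order of the smallest coefficient, which is $\sqrt{\log\log d}$.

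There are two obstacles. First, a large ratio $D/W$ does not make a domain hard. The unit ball of $\ell_{3/2}^d$ has $D/W=d^{1/6}$, yet a suitable regulariser gives regret $O(\sqrt N)$. Second, symmetry alone does not make a domain hard, as the Euclidean ball shows. The proof has to use the fact that the symmetry group of a polytope is finite.

Our strategy is to build a sequence of cost vectors, each of which is nearly maximised on a much smaller fraction of the vertices than the one before. An opponent can then reveal a hidden vertex one cost vector at a time. No stage gives away enough information to predict the next, so each stage adds to the regret.

### 1.1 Related Work

The closest result is due to Green (2020). Every finite transitive subset of the unit sphere has width $O(1/\sqrt{\log d})$. Sah, Sawhney and Zhao (2023) extend this to cylindrical widths. Green's theorem shows that $D/W=\Omega(\sqrt{\log d})$ when isometries act transitively on the vertices. It limits the Subgradient guarantee, but for the reason above it does not limit other algorithms. We know of no earlier regret lower bound that grows with dimension on all vertex-transitive polytopes. Like Green, we use the structure of primitive linear groups, for which see also Collins (2008).

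Minimax regret is governed by martingale inequalities and uniformly convex regularisers (Pisier, 1975; Srebro, Sridharan and Tewari, 2011). Our Lemma 2 is an instance of this principle, proved by the block argument of Ben-David, Pál and Shalev-Shwartz (2009). The new work lies in constructing the martingales.

For polytopes with $V$ vertices in $\{0,1\}^d$, Fan et al. (2025) prove a lower bound of order $\sqrt{N\log V/\log d}$. The coefficient is constant when $V$ is polynomial in $d$. Theorem 1 gives the sharp order $\sqrt{N\log d}$ in that range, for arbitrary polytopes. Its Euclidean ancestor is the fact that nearly round polytopes have exponentially many vertices (Figiel, Lindenstrauss and Milman, 1977).

Several other ideas are borrowed. Lemma 4 uses Maurey's sampling method (Pisier, 1981). The count of centroids in Lemma 8 adapts an argument of Croot and Sisask (2010). The triangular system in Lemma 9 is of the kind studied by James (1972). The regulariser in Section 4 combines real interpolation (Bergh and Löfström, 1976) with the group norms of Kakade, Shalev-Shwartz and Tewari (2012).

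### 1.2 Results and Contribution

Theorem 1 in Section 2 determines the least regret for a given number of vertices. In particular, when that number is polynomial in $d$, running Hedge on the vertices has optimal order on every polytope. Corollary 5 shows that the simplex is the easiest $0/1$ polytope, up to a constant factor.

Theorem 6 in Section 3 is the main result and gives the three lower bounds under symmetry. Theorem 10 in Section 4 matches two of them. For vertex-transitive polytopes a gap remains, which we discuss in Section 5.

| Class of $d$-dimensional polytopes | Lower bound for every member | Upper bound for some member |
|---|---|---|
| At most $V$ vertices, $V\ge d+1$ | $\sqrt{\log(2+d/\log V)}$ | $\sqrt{\log(2+d/\log V)}$ |
| $0/1$ vertices | $\sqrt{\log d}$ | $\sqrt{\log d}$ |
| Vertex-transitive | $(\log d)^{1/4}$ | $\sqrt{\log d}$ |
| At most $q$ vertex orbits, $1+\log_2d\le q\le e^{(\log d)^{1/8}}$ | $\sqrt{\log\log d}$ | $\sqrt{\log\log d}$ |
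| Centrally symmetric and facet-transitive | $\sqrt{\log\log d}$ | $\sqrt{\log\log d}$ |

Table 1: Order of the minimax regret divided by $\sqrt N$, under the intrinsic bound, for large $d$ and $N\ge d$.

## Terminology and Notation

Throughout $\mathcal P\subset\mathbb R^d$ is a polytope with non-empty interior. A lower-dimensional polytope is regarded as a subset of its affine hull. Define the dual pair of norms
$$W_b=\max\{b\cdot(x-y):x,y\in\mathcal P\},\qquad \|x\|_{\mathcal P}=\max\{b\cdot x:W_b\le1\}.$$
The unit ball of the second is $\mathcal P-\mathcal P$. For a subspace $U$ of cost vectors write $\|x\|_U=\max\{b\cdot x:b\in U,\ W_b\le 1\}$. This is at most $\|x\|_{\mathcal P}$.

On turn $i$ an algorithm selects $x_i\in\mathcal P$ and then receives $b_i$. It may be randomised and may know $N$. Define
$$M=M_N(\mathcal P)=\frac1{\sqrt N}\ \inf_{\text{algorithms}}\ \sup_{W_{b_1},\dots,W_{b_N}\le1}\ \max_{x\in\mathcal P}\ \mathbb E\sum_{i=1}^N b_i\cdot(x_i-x).$$
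This quantity is unchanged by invertible affine maps.

A *symmetry* is an affine bijection that preserves $\mathcal P$. The symmetries form a finite group $G$. The polytope is *vertex-transitive* or *facet-transitive* if $G$ has a single orbit of vertices or facets respectively. In Section 3 we choose coordinates so that the centroid of the vertices is the origin and $G$ is orthogonal. Then $W_{gb}=W_b$ for $g\in G$, and $|b\cdot x|\le W_b$ for $x\in\mathcal P$.

The letters $c,C$ denote positive absolute constants that may change between lines. Logarithms are natural unless marked. We use three standard upper bounds.

- Subgradient has regret at most $3LD\sqrt N$ on a domain of diameter $D$ when the costs have Euclidean norm at most $L$ (Anderson and Leith, 2020, Theorem 1).
- Hedge has regret at most $C\sqrt{N\log k}$ against $k$ experts whose costs differ by at most 1 on each turn.
- Suppose $R:\mathcal P\to[0,A]$ is $\mu$-strongly convex for some norm and the costs have dual norm at most 1. Then Follow-the-Regularised-Leader with a suitable multiple of $R$ has regret at most $C\sqrt{AN/\mu}$ (Shalev-Shwartz, 2012, Theorem 2.11).

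## 2. Polytopes with Few Vertices

**Theorem 1** *Let $N\ge d$ and $V\ge d+1$. Every $d$-dimensional polytope with at most $V$ vertices has*
$$M\ge c\sqrt{\log(2+d/\log V)}.$$
*Some such polytope has $M\le C\sqrt{\log(2+d/\log V)}$.*

The proof uses three lemmas, all of which are needed again in Section 3. The first turns a martingale into an opponent.

**Lemma 2** *Let $X_0,\dots,X_r$ be a martingale on a finite probability space, with values in $\mathcal P$ and $1\le r\le N$. Then*
$$\sum_{j=1}^r\mathbb E\|X_j-X_{j-1}\|_{\mathcal P}\le5M\sqrt r.$$

**Proof** Regard the atoms of the filtration as the nodes of a tree, and let $m=\lfloor N/r\rfloor\ge N/2r$. The opponent draws a node of depth 0 and then plays $r$ phases of $m$ turns. Any remaining costs are zero.

In phase $j$ it draws two children $\omega,\omega'$ of the current node, independently from the conditional law. It selects $b$ with $W_b\le1$ and
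$$b\cdot\big(X_j(\omega')-X_j(\omega)\big)=\|X_j(\omega')-X_j(\omega)\|_{\mathcal P}.$$
It plays $\varepsilon_1b,\dots,\varepsilon_mb$ for fresh independent uniform signs with sum $S$. It then moves to $\omega$ if $S>0$, to $\omega'$ if $S<0$, and by a fair coin if $S=0$.

Every algorithm has expected cost zero. The choice between the two children is a fair coin independent of them, so each new node has the correct law given all earlier phases. Hence the final point $X_r$ has conditional expectation $X_j$ at the end of phase $j$. Its expected cost during that phase is therefore
$$-\tfrac12\,\mathbb E|S|\;\mathbb E\|X_j(\omega')-X_j(\omega)\|_{\mathcal P}\le-\tfrac12\sqrt{m/3}\;\mathbb E\|X_j-X_{j-1}\|_{\mathcal P}.$$
Here we used Jensen's inequality and $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\sqrt{m/3}$. Sum over $j$ and use $2\sqrt6<5$. ∎

A single step from the midpoint of two points at distance 1 shows that $M\ge1/10$ always.

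Define the *sampling error*
$$\sigma_{\mathcal P}(n)=\sup\ \mathbb E\Big\|\frac{Y_1+\dots+Y_n}{n}-\mathbb EY_1\Big\|_{\mathcal P},$$
where the supremum is over i.i.d sequences taking finitely many values in $\mathcal P$. The next lemma says that small regret forces small sampling error.

**Lemma 3** *For each integer $1\le t\le N$ we have $\sigma_{\mathcal P}(2^t)\le10M/\sqrt t$.*

**Proof** Fix the distribution and let $e_j$ be the expected error of an average of $2^j$ samples. The triangle inequality shows that $e_j$ is non-increasing.

For $0\le j\le t$ let $X_j$ be the average of the first $2^{t-j}$ samples. Exchanging the two halves of the sample defining $X_{j-1}$ leaves $X_0,\dots,X_{j-1}$ unchanged, so these averages form a martingale. The increment $X_j-X_{j-1}$ is half the difference of two independent averages of $2^{t-j}$ samples. By Jensen's inequality its expected norm is at least $e_{t-j}/2\ge e_t/2$. Lemma 2 gives $te_t/2\le5M\sqrt t$. ∎

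The third lemma finds a cost vector that is nearly constant on any set with a small net.

**Lemma 4** *Let $\sigma>0$ and suppose $\sigma_{\mathcal P}(n)\le\sigma$. Let $U$ be a subspace and $Z\subset\mathcal P$ a non-empty finite set. Suppose $E\subset\mathcal P$ has at most $K$ points, and every point of $Z$ is within $\|\cdot\|_U$-distance $4\sigma$ of $E$. If $\dim U>2n\log_2K$, then some $b\in U$ has*
$$W_b=1,\qquad b\cdot(z-z')\le20\sigma\quad\text{for all }z,z'\in Z.$$

**Proof** Each point of $\operatorname{conv}Z$ is within $4\sigma$ of $\operatorname{conv}E$. It is therefore within $5\sigma$ of an average of $n$ points of $E$. So $\operatorname{conv}Z-\operatorname{conv}Z$ is covered by $K^{2n}$ balls of radius $10\sigma$ for $\|\cdot\|_U$.

Pass to $\mathbb R^d/U^\perp$, where $\|\cdot\|_U$ is a norm with dual $(U,W)$. If no such $b$ exists, comparing support functions shows that the image of $\operatorname{conv}Z-\operatorname{conv}Z$ contains the ball of radius $20\sigma$. Comparing volumes gives $K^{2n}\ge2^{\dim U}$, a contradiction. ∎

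**Proof of Theorem 1** Let $t=\lceil(400M)^2\rceil$. If $t>N$ then $M\ge\sqrt d/400$ and the lower bound holds. Otherwise Lemma 3 gives $\sigma_{\mathcal P}(2^t)\le1/40$. Apply Lemma 4 with $\sigma=1/40$, $U=\mathbb R^d$ and $Z=E$ the vertex set. Its conclusion would say $1=W_b\le1/2$. Hence $d\le2^{t+1}\log_2V$. Since $t\le CM^2$, the lower bound follows.

For the upper bound, if $V<25d^2$ we run Hedge on a simplex. Otherwise put $m=\lfloor\log_5(V/d)\rfloor\ge\max\{1,c\log V\}$. Split the coordinates into $k=\lceil d/m\rceil$ groups of size at most $m$. In the subspace of group $i$ take a $1/2$-net of the Euclidean unit sphere with at most $5^m$ points. Its hull $\mathcal B_i$ contains the ball of radius $1/2$ in that subspace.

The polytope $\mathcal P=\operatorname{conv}\bigcup_i\mathcal B_i$ has at most $d5^m\le V$ vertices. If $W_b\le1$, the restriction of $b$ to each group has Euclidean norm at most 1. Run Subgradient on each $\mathcal B_i$ and Hedge on these $k$ algorithms. The best vertex lies in some $\mathcal B_i$, so the regret is at most $6\sqrt N+C\sqrt{N\log k}$. ∎

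**Corollary 5** *For $N\ge d\ge2$, every $d$-dimensional polytope with $0/1$ vertices has $M\ge c\sqrt{\log d}$.*

**Proof** The affine hull projects bijectively onto some $d$ coordinates, so we may assume the vertices lie in $\{0,1\}^d$. Let $k=\lceil\log_2d\rceil$.

Suppose some $k$ coordinates show all $2^k$ patterns. Fix one vertex for each pattern, choose among them uniformly, and reveal these coordinates in order. Each step moves the conditional mean by at least $1/2$ in $\|\cdot\|_{\mathcal P}$. Lemma 2 gives $M\ge\sqrt k/10$.

Otherwise the Sauer–Shelah lemma bounds the number of vertices by $(d+1)^k$, and Theorem 1 applies. ∎

## 3. Polytopes with Few Orbits

Theorem 1 gives only a constant when there are exponentially many vertices, as there are for the permutahedron. In this section we count orbits of vertices.

**Theorem 6** *There are absolute constants $c>0$ and $d_0$ such that the following hold for every $d$-dimensional polytope $\mathcal P$ with $N\ge d\ge d_0$.*

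*(a) If $\mathcal P$ is vertex-transitive then $M\ge c(\log d)^{1/4}$.*

*(b) If $\mathcal P$ has at most $\exp((\log d)^{1/8})$ orbits of vertices then $M\ge c\sqrt{\log\log d}$.*

*(c) If $\mathcal P$ is centrally symmetric and facet-transitive then $M\ge c\sqrt{\log\log d}$.*

All the group theory is contained in the following lemma, which is proved in Appendix A.

**Lemma 7** *Let $G$ be a finite group of orthogonal maps of $\mathbb R^d$. Then $\mathbb R^d$ is spanned by subspaces of dimension at most 2, each preserved by a subgroup of index at most $e^h$, where $h=C\log^3(2d)$.*

Call a set of vertices *$H$-dense* if it lies in one orbit and contains at least a fraction $e^{-H}$ of that orbit. Suppose $\mathcal P$ has $q$ orbits of vertices. Fix $0<\tau\le1/8$ and an integer $n$ with $\sigma_{\mathcal P}(n)\le\tau/20$. Define
$$\lambda=\lceil h+2\log(5/\tau)\rceil,\qquad B=24n^2\lambda,\qquad H_j=\lceil\log 3q\rceil B^j.\tag{1}$$
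Let $r$ be the largest integer with $H_r\le d$. We will have $r\ge1$ in every application.

The next lemma gives one cost vector for each scale $H_j$. It nearly vanishes on the centroids from the previous scale, but each of its values is nearly attained on a dense set at its own scale.

**Lemma 8** *There are $b_1,\dots,b_r$ with each $W_{b_j}=1$ and the following properties.*

*(i) $|b_j\cdot z|\le\tau$ whenever $z$ is the centroid of an $H_{j-1}$-dense set.*

*(ii) For each vertex $v$ the set $\{x\in Gv:|b_j\cdot(x-v)|\le\tau\}$ is $(H_j/4)$-dense.*

**Proof** Fix $j$. Write $H=H_{j-1}$, $m=6n^2H\le d$ and $\sigma=\tau/20$. By adding the subspaces of Lemma 7 one at a time, we find at most $m$ of them whose sum $U$ has $m\le\dim U\le2m$. A subgroup $G_0$ of index at most $e^{hm}$ preserves $U$.

Let $A$ be an $H$-dense subset of an orbit $O$, with centroid $z$. Let $T_A\subset O^n$ consist of the tuples whose average is within $\|\cdot\|_{\mathcal P}$-distance $2\sigma$ of $z$. By Markov's inequality $T_A$ contains at least half of $A^n$. Hence it contains at least a fraction $e^{-nH}/2$ of $O^n$.

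If two centroids are more than $4\sigma$ apart, the corresponding sets $T_A$ are disjoint. So a maximal family of centroids from $O$ at mutual distances above $4\sigma$ has at most $2e^{nH}$ members.

Let $Z$ consist of the origin and all centroids of $H$-dense sets. We have shown that $Z$ has a $4\sigma$-net of size $K\le3qe^{nH}\le e^{2nH}$. Since
$$2n\log_2K\le\frac{4n^2H}{\log2}<m,$$
Lemma 4 gives $b\in U$ with $W_b=1$ and $b\cdot(z-z')\le\tau$ for all $z,z'\in Z$. Taking $z$ or $z'$ to be the origin proves (i) for $b_j=b$.

For (ii), the orbit $G_0b$ lies in the unit ball of $(U,W)$. That ball is covered by $(5/\tau)^{2m}$ balls of radius $\tau/2$. Hence there is $g_0\in G$ such that $W_{gb-g_0b}\le\tau$ for at least a fraction
$$e^{-hm}(5/\tau)^{-2m}\ge e^{-\lambda m}=e^{-H_j/4}$$
of all $g\in G$. For each such $g$ the vertex $x=g^{-1}g_0v$ satisfies
$$|b\cdot(x-v)|=|(gb-g_0b)\cdot g_0v|\le\tau.$$
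When $g$ is uniform on $G$, this vertex is uniform on $Gv$. This proves (ii). ∎

Now we reveal a random vertex one scale at a time.

**Lemma 9** *Let $O$ be an orbit and $\alpha>2\tau$. Suppose $k$ of the vectors $b_j$ satisfy $\max_{x\in O}|b_j\cdot x|\ge\alpha$. Then there are $w_1,\dots,w_k$ with each $W_{w_j}=1$, and $u_1,\dots,u_k\in\mathcal P$, such that*
$$w_j\cdot u_i\ge\alpha-\tau\ \text{ for }j\le i,\qquad |w_j\cdot u_i|\le\tau\ \text{ for }j>i.\tag{2}$$
*Moreover, for $N\ge d$ we have $k\le100M^2/(\alpha-2\tau)^2$.*

**Proof** Discard the other indices and relabel the rest as $1,\dots,k$ in their original order. Properties (i) and (ii) still hold, and $H_j\ge24H_{j-1}$. Change signs so that each $\max_{x\in O}b_j\cdot x\ge\alpha$. By (ii) the set
$$F_j=\{x\in O:b_j\cdot x\ge\alpha-\tau\}$$
contains a fraction $p_j\ge e^{-H_j/4}$ of $O$. In particular $p_1\cdots p_i\ge e^{-H_i/2}$.

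Draw $x$ uniformly from $O$. Given $x$, draw $g_1,\dots,g_k$ independently, with $g_j$ uniform on $\{g:x\in gF_j\}$. This set has $p_j|G|$ elements for every $x$. Put $A_0=O$ and $A_i=g_1F_1\cap\dots\cap g_iF_i$. A given tuple $(g_1,\dots,g_i)$ has probability
$$\frac{|A_i|/|O|}{p_1\cdots p_i\,|G|^i},\tag{3}$$
and conditionally on it $x$ is uniform on $A_i$. Therefore the centroids $u_i$ of the sets $A_i$ form a martingale.

Sum (3) over the tuples for which $A_i$ is not $H_i$-dense. This event has probability at most $e^{-H_i}/(p_1\cdots p_i)\le e^{-H_i/2}$. Since $H_i\ge24^i$, with probability at least $1/2$ every $A_i$ is $H_i$-dense. Suppose this happens and put $w_j=g_jb_j$.

For $j\le i$ we have $A_i\subset g_jF_j$, so $w_j\cdot u_i\ge\alpha-\tau$. For $j>i\ge0$ the set $g_j^{-1}A_i$ is $H_{j-1}$-dense, so (i) gives $|w_j\cdot u_i|\le\tau$. This proves (2).

On the same event each $\|u_j-u_{j-1}\|_{\mathcal P}\ge w_j\cdot(u_j-u_{j-1})\ge\alpha-2\tau$. Since $k\le r\le N$, Lemma 2 gives $k(\alpha-2\tau)/2\le5M\sqrt k$. ∎

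We now prove the three parts of the theorem. Write $\ell=\log d$ and assume $d$ is large. Since $W_{b_j}=1$, each $b_j$ has $|b_j\cdot v|\ge1/2$ at some vertex $v$.

**Proof of Theorem 6(a)** We may assume $M\le\ell^{1/4}$. Take $\tau=1/8$ and $n=2^t$, where $t=\lceil(1600M)^2\rceil\le N$. Lemma 3 gives $\sigma_{\mathcal P}(n)\le\tau/20$. In (1) we have $\log B\le C\sqrt\ell$, so $r\ge c\sqrt\ell$.

There is only one orbit, so Lemma 9 applies with $\alpha=1/2$ and $k=r$. Hence $1600M^2\ge r\ge c\sqrt\ell$. ∎

With many orbits, different scales may be attained on different orbits. In that case we find a subspace in which the polytope appears to have few vertices.

**Proof of Theorem 6(b)** We may assume $M^2\le\log\ell$. Take
$$s=\lfloor\ell^{1/7}\rfloor,\qquad\tau=\frac1{160s},\qquad t=\lceil(200M/\tau)^2\rceil,\qquad n=2^t.$$
Then $t\le Cs^2\log\ell\le N$, and Lemma 3 gives $\sigma_{\mathcal P}(n)\le\tau/20$. From (1) we get $r\ge c\ell/(s^2\log\ell)$.

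For each orbit $O$ let $\Lambda(O)=\{j:\max_{x\in O}|b_j\cdot x|\ge3\tau\}$. Lemma 9 gives
$$|\Lambda(O)|\le k:=100M^2/\tau^2\le Cs^2\log\ell.$$
For each $j$ fix a vertex $v_j$ with $|b_j\cdot v_j|\ge1/2$. Put $m=\lceil\log q\rceil+1\le\ell^{1/8}+2$. We claim that some $s$-element set $S\subset\{1,\dots,r\}$ has the following two properties.

1. For distinct $i,j\in S$ we have $i\notin\Lambda(Gv_j)$.
2. For each orbit $O$ we have $|S\cap\Lambda(O)|<m$.

Choose $S$ uniformly. The first property fails with probability at most
$$rk(s/r)^2\le Cs^6(\log\ell)^2/\ell,$$
which tends to zero. In particular $sk/r\le1/e$ for large $d$. So the second fails with probability at most $q(sk/r)^m\le1/e$. This proves the claim.

Let $U$ be the span of $\{b_j:j\in S\}$. Take $b=\sum_{i\in S}\gamma_ib_i$ and let $j$ maximise $|\gamma_j|$. The first property gives
$$W_b\ge|b\cdot v_j|\ge(1/2-3\tau s)|\gamma_j|\ge\tfrac38\max_i|\gamma_i|.$$
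Therefore $\dim U=s$ and
$$\|x\|_U\le\tfrac83\sum_{j\in S}|b_j\cdot x|.\tag{4}$$

For each vertex $v$, round the entries of $(b_j\cdot v)_{j\in S}$ towards zero to multiples of $3\tau$. Each rounded entry has at most $2/(3\tau)+1\le108s$ possible values. By the second property fewer than $m$ entries are non-zero. So at most $K=(108s^2)^m$ rounded vectors occur. By (4), two vertices with the same rounded vector are within $\|\cdot\|_U$-distance $16\tau s=1/10$.

Let $t'=\lceil(400M)^2\rceil$, so that $\sigma_{\mathcal P}(2^{t'})\le1/40$. Apply Lemma 4 with $\sigma=1/40$, with $Z$ the vertex set, and with $E$ containing one vertex for each rounded vector. Its conclusion would say $1=W_b\le1/2$. Hence
$$s\le2^{t'+1}m\log_2(108s^2).$$
Since $s/m\ge c\,\ell^{1/56}$, we get $t'\ge c\log\ell$ and so $M^2\ge c\log\ell$. ∎

For the last part we apply the lemmas to the polar polytope.

**Proof of Theorem 6(c)** We may assume $\mathcal P=-\mathcal P$ and $M^2\le\log\ell$, where $M=M_N(\mathcal P)$. The polar $\mathcal Q=\{y:x\cdot y\le1\text{ for all }x\in\mathcal P\}$ is centrally symmetric, and $G$ acts transitively on its vertices. We have
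$$\|x\|_{\mathcal P}=\tfrac12\max_{y\in\mathcal Q}x\cdot y,\qquad\|y\|_{\mathcal Q}=\tfrac12\max_{x\in\mathcal P}x\cdot y.$$

First we bound the sampling error of $\mathcal Q$. Let $n\le N$ and let $Y_1,\dots,Y_n$ be i.i.d with mean $y$, taking finitely many values in $\mathcal Q$. Let $X\in\mathcal P$ maximise $X\cdot\sum_j(Y_j-y)$, and put $X_j=\mathbb E[X\mid Y_1,\dots,Y_j]$. Since $Y_j-y$ has mean zero and is independent of $X_{j-1}$,
$$2n\,\mathbb E\Big\|\frac1n\sum_jY_j-y\Big\|_{\mathcal Q}=\sum_j\mathbb E\big[(X_j-X_{j-1})\cdot(Y_j-y)\big]\le4\sum_j\mathbb E\|X_j-X_{j-1}\|_{\mathcal P}.$$
Lemma 2 gives $\sigma_{\mathcal Q}(n)\le10M/\sqrt n$.

Now take $\tau=1/8$ and $n=\lceil(1600M)^2\rceil\le N$, and apply (1) and Lemma 8 to $\mathcal Q$. We have $\log B\le C\log\ell$, so $r\ge c\ell/\log\ell$. The first part of Lemma 9, with $\alpha=1/2$, gives $u_1,\dots,u_r\in\mathcal Q$ and $w_1,\dots,w_r$ such that
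$$w_j\cdot u_i\ge3/8\ \text{ for }j\le i,\qquad w_j\cdot u_i\le1/8\ \text{ for }j>i.$$
The function $y\mapsto w_j\cdot y$ has range of length 1 on $\mathcal Q=-\mathcal Q$. Hence $2w_j\in\mathcal P$.

Let $t=\lfloor\log_2r\rfloor$ and draw $I$ uniformly from $\{1,\dots,2^t\}$. Reveal $I$ by $t$ successive bisections of this interval. The conditional means of $2w_I$ form a martingale in $\mathcal P$. Up to sign, each increment is the mean of $w_j$ over the left half of the current interval minus the mean over the right half.

If $i$ is the last index of the left half, this difference has inner product at least $1/4$ with $u_i$. So each increment has $\|\cdot\|_{\mathcal P}$-norm at least $1/8$. Lemma 2 gives $M\ge\sqrt t/40\ge c\sqrt{\log\ell}$. ∎

## 4. Examples with Small Regret

Here we show that parts (b) and (c) of Theorem 6 have the right order. Let $d\ge16$ and $J=\lceil\log_2d\rceil$. Write $T_k(x)$ for the sum of the $\min\{k,d\}$ largest absolute values of the coordinates of $x$. Define the Lorentz norm
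$$\nu(x)=\sum_{j=0}^J2^{-j/3}T_{2^j}(x).$$
Call a vector *flat of size $m$* if it has $m\ge1$ entries equal to $\pm1$ and the rest zero. Define
$$\mathcal L=\{x:\nu(x)\le1\},\qquad\mathcal L'=\operatorname{conv}\{f/\nu(f):f\text{ is flat of size a power of }2\}.$$

**Theorem 10** *Let $d\ge16$. The polytope $\mathcal L$ is centrally symmetric and facet-transitive. The polytope $\mathcal L'$ has at most $1+\log_2d$ orbits of vertices. For every $N$, both have $M\le C\sqrt{\log\log d}$.*

We construct a regulariser comparable to $\nu^2$. For $0\le j\le J$ define a norm $\nu_j$ by
$$\nu_j(x)^2=\min\big\{2^{-j/3}\|y\|_{6/5}^2+2^{j/3}\|z\|_2^2:y+z=x\big\}.$$
Put $p=1+1/\log(J+1)\in(1,2]$ and
$$R(x)=\big\|(\nu_0(x),\dots,\nu_J(x))\big\|_p^2.$$

By slicing at the absolute values of its coordinates, we can write any $x$ as
$$x=\sum_m\theta_mf_m\quad\text{with}\quad\nu(x)=\sum_m\theta_m\nu(f_m).\tag{5}$$
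Here $\theta_m\ge0$, and $f_m$ is flat on the $m$ largest coordinates of $x$ with matching signs.

**Lemma 11** *We have $c\,\nu(x)^2\le R(x)\le C\nu(x)^2$.*

**Proof** On $\mathbb R^{J+1}$ the $1$-norm and the $p$-norm differ by a factor of at most $e$. So it is enough to compare $\nu$ with $\sum_j\nu_j$.

For $x=y+z$, Hölder's inequality gives
$$2^{-j/3}T_{2^j}(x)\le2^{-j/6}\|y\|_{6/5}+2^{j/6}\|z\|_2.$$
Hence $\nu\le\sqrt2\sum_j\nu_j$.

By (5) it is enough to prove the reverse inequality for a flat vector $f$ of size $m$. The term with $m\le2^j<2m$ shows $\nu(f)\ge m^{2/3}/2$. Taking $y=f$ or $z=f$ shows
$$\nu_j(f)\le m^{2/3}\min\{(m/2^j)^{1/6},(2^j/m)^{1/6}\}.$$
Summing the two geometric series gives $\sum_j\nu_j(f)\le Cm^{2/3}$. ∎

For the next lemma we use the inequality of Ball, Carlen and Lieb (1994). For $1<\rho\le2$,
$$\|x\|_\rho^2+(\rho-1)\|y\|_\rho^2\le\tfrac12\big(\|x+y\|_\rho^2+\|x-y\|_\rho^2\big).\tag{6}$$

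**Lemma 12** *For all $x,y\in\mathbb R^d$ we have*
$$R(x)+\frac{p-1}{10}R(y)\le\tfrac12\big(R(x+y)+R(x-y)\big).$$

**Proof** Define $a_j,\delta_j$ by $a_j\pm\delta_j=\nu_j(x\pm y)$. Take optimal decompositions of $x+y$ and $x-y$ in the definition of $\nu_j$. Their half-sum decomposes $x$ and their half-difference decomposes $y$. Applying (6) with $\rho=6/5$ and $\rho=2$ gives
$$\nu_j(x)^2+\tfrac15\nu_j(y)^2\le a_j^2+\delta_j^2.$$
The triangle inequality gives $\nu_j(x)\le a_j$, so we may put $\gamma_j=(a_j^2-\nu_j(x)^2)^{1/2}$. Then $\nu_j(y)\le\sqrt5(\gamma_j+|\delta_j|)$, and so
$$R(y)\le10\big(\|\gamma\|_p^2+\|\delta\|_p^2\big).$$
The reverse Minkowski inequality with exponent $p/2\le1$ gives $\|a\|_p^2\ge R(x)+\|\gamma\|_p^2$. Finally (6) with $\rho=p$ gives
$$\tfrac12\big(R(x+y)+R(x-y)\big)\ge\|a\|_p^2+(p-1)\|\delta\|_p^2\ge R(x)+(p-1)\big(\|\gamma\|_p^2+\|\delta\|_p^2\big).$$
Combine the last two displays. ∎

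**Proof of Theorem 10** Let $\beta_i$ be the sum of $2^{-j/3}$ over those $0\le j\le J$ with $2^j\ge i$. Then $\nu(x)$ is the maximum of $g\beta\cdot x$ over signed permutations $g$. So $\mathcal L$ is centrally symmetric and is defined by a single orbit of inequalities. It is therefore facet-transitive. Flat vectors of a given size form one orbit, which gives the claim about $\mathcal L'$.

Next we show $\tfrac12\mathcal L\subset\mathcal L'\subset\mathcal L$. Let $f$ be flat of size $m$, where $2^j\le m<2^{j+1}$. Then $f$ equals $m/2^j$ times the average of its restrictions $f'$ of size $2^j$. Each has $\nu(f')\le\nu(f)$, so $f/\nu(f)\in2\mathcal L'$. By (5) these vectors have convex hull $\mathcal L$.

It follows that on either polytope the bound $W_b\le1$ implies $\max\{b\cdot x:\nu(x)\le1\}\le1$. Lemma 11 gives $0\le R\le C$ on both. Since $R$ is continuous, Lemmas 11 and 12 show that it is $c(p-1)$-strongly convex for $\nu$. Follow-the-Regularised-Leader therefore has regret at most
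$$C\sqrt{N/(p-1)}\le C\sqrt{N\log\log d}.\qquad∎$$

## 5. Open Problems

### 5.1 A Single Orbit

We have not determined the least value of $M$ on vertex-transitive polytopes. Its order lies between $(\log d)^{1/4}$ and $\sqrt{\log d}$, and we expect the latter. Theorem 1 and Corollary 5 confirm this when there are at most $\exp(d^{1-\varepsilon})$ vertices for fixed $\varepsilon>0$, or when the vertices are $0/1$.

The proof of Theorem 6(a) uses the martingales of Lemmas 3 and 9 separately. Closing the gap would seem to require combining them, with a halving martingale between each pair of consecutive scales.

### 5.2 The Number of Orbits

Polynomially many orbits are enough for a constant coefficient. Consider the vectors that are constant on each dyadic block $\{i:2^j\le i<2^{j+1}\}$ of coordinates. They form a space of dimension at most $1+\log_2d$, whose unit sphere has a $1/2$-net of size at most $5d^3$.

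Every non-negative decreasing unit vector is dominated by a vector in this space of length at most $\sqrt2$. So the hull of all signed permutations of the net lies between the Euclidean balls of radius $1/(2\sqrt2)$ and 1. Subgradient has regret $O(\sqrt N)$ on this polytope.

By Theorem 6(b), a constant coefficient needs more than $\exp((\log d)^{1/8})$ orbits. It remains open whether a power of $d$ is necessary.

### 5.3 Facets and Pseudo-Regret

We do not know whether Theorem 6(c) holds without central symmetry. Also, our lower bounds concern antagonistic regret only. Anderson and Leith bound the i.i.d pseudo-regret by $O(D^2/(W^2\Delta))$, where $\Delta$ is the suboptimality gap. We have not determined which symmetric polytopes force the coefficient of $1/\Delta$ to grow with the dimension.

## Appendix A: Finite Linear Groups

Here we prove Lemma 7. We need one known consequence of the classification of finite simple groups.

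**Theorem 13** *A non-abelian finite simple subgroup of $\mathrm{PGL}(n,\mathbb C)$ is either alternating or has order at most $\exp(C\log^2n)$.*

The sporadic groups affect only the constant. A simple group of Lie type of rank $k$ over a field of size $Q$ has order at most $Q^{Ck^2}$. The bounds of Landazuri and Seitz (1974) show that its non-trivial complex projective representations have degree at least $Q^{ck}$.

**Lemma 14** *Let $n\ge2$ and let $G$ be a finite irreducible group of unitary maps of $\mathbb C^n$. Then $G$ has a reducible subgroup of index at most $\exp(C\log^2n)$.*

**Proof** Suppose $G$ permutes the summands of a non-trivial direct sum decomposition of $\mathbb C^n$. Then the stabiliser of a summand is reducible and has index at most $n$. So assume there is no such decomposition. Every abelian normal subgroup then consists of scalars, because $G$ permutes its common eigenspaces.

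Let $Z$ be the group of scalars in $G$. It is enough to find a non-identity element of $G/Z$ with at most $\exp(C\log^2n)$ conjugates. Indeed, let $g$ be a lift. If two conjugates of $g$ differ by a scalar, taking determinants shows that the scalar is an $n$th root of unity. So $g$ has at most $n$ times as many conjugates. Its centraliser has the required index and is reducible, since it preserves the eigenspaces of $g$.

Let $\Gamma/Z$ be a minimal normal subgroup of $G/Z$. It is either abelian or a product of isomorphic non-abelian simple groups.

*The abelian case.* The centre of $\Gamma$ is abelian and normal in $G$, so it equals $Z$. Hence each $g\in\Gamma\setminus Z$ is conjugate to $\zeta g$ for some scalar $\zeta\ne1$, and so has trace zero. Representatives of distinct cosets of $Z$ are therefore orthogonal for the trace inner product. Thus $|\Gamma/Z|\le n^2$, and any non-identity element of $\Gamma/Z$ will do.

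*The non-abelian case.* Write $\Gamma/Z=S_1\times\dots\times S_s$. Conjugation by $G$ permutes the factors.

We claim that any family of pairwise commuting non-abelian simple subgroups of $G/Z$ has at most $n^2$ members. Let $T_1,T_2,\dots$ be their preimages. For $y\in T_j$ and $i\ne j$, the commutator map $x\mapsto[x,y]$ is a homomorphism from $T_i/Z$ to $Z$. It is trivial, so the preimages commute. Choose a non-central element $g_i$ of each $T_i$. No $g_i$ lies in the linear span of the others, since that span commutes with $T_i$. So these matrices are linearly independent, which proves the claim.

In particular $s\le n^2$. Suppose $S_1$ is the alternating group $A_k$ with $k\ge7$. It contains $\lfloor k/5\rfloor$ commuting copies of $A_5$, so $k\le5n^2+4$. Its automorphisms preserve the class of 3-cycles. Hence a 3-cycle in $S_1$ has at most $sk^3$ conjugates in $G/Z$.

In every other case Theorem 13 gives $|S_1|\le\exp(C\log^2n)$, after adjusting $C$ for $A_5$ and $A_6$. Any non-identity element of $S_1$ has at most $s|S_1|$ conjugates. ∎

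**Proof of Lemma 7** Split $\mathbb C^d$ into $G$-irreducible subspaces and fix one of them. If its dimension exceeds 1, apply Lemma 14 to the action on it. Pass to the preimage of the reducible subgroup and to its smallest irreducible constituent. This at least halves the dimension.

After at most $\log_2d$ such steps we reach a line preserved by a subgroup of index at most $\exp(C\log^3(2d))$. The $G$-images of this line have the same property, and they span the irreducible subspace we started with. So $\mathbb C^d$ is spanned by such lines.

A real matrix that preserves the line $\mathbb Cz$ also preserves the real span of $\operatorname{Re}z$ and $\operatorname{Im}z$. These real subspaces have dimension at most 2 and span $\mathbb R^d$. ∎
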